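# Distributed Load Balancing with Restricted Server Access: The Tight Convergence Rate of Best-Response Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by systems in which a job can run only on the servers that hold its data, we study the static load balancing game of Fardno and Etesami when each player has its own set of accessible servers. With complete access, one pass of best responses, in which every player moves once, reaches a Nash equilibrium (NE). We ask how many passes are needed otherwise. First, we characterize the access structures that guarantee finite termination. We then show that, for all $n\ge2$ and $K\ge1$, the worst-case potential gap of $n$ players after $K$ passes, relative to the initial potential, is

$$\Theta\Big(\min\Big\{1,\ \frac{n^{2/3}}{K^{4/3}},\ \frac{n^2}{K^2}\Big\}\Big).$$

The worst case is over all games, starting profiles and orders of play, and the order may change between passes. In particular, $\Theta(\sqrt n)$ passes are necessary and sufficient for any small enough fixed relative gap. This last lower bound holds even with a fixed order, identical jobs and servers, and two servers per player. The main tool is a sharp $O(T^{1/3})$ bound on the level-weighted work that $T$ best responses can move.

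## 1 Introduction

Best-response dynamics are a simple way for selfish users to balance load without coordination. The users take turns, and each spreads its job over the servers that currently look best. The cost of this procedure depends on how many times each user must be asked to move.

Fardno and Etesami [1] introduced a game of fractional scheduling on heterogeneous servers in which once is enough. If every player starts with part of its job on every server, then a single pass of best responses, in any order, ends at a pure NE.

Their model lets every player use every server. Data placement and hardware requirements often rule this out. With restricted access, the game has the same potential and each best response is still a water-filling step. However, work may now have to reach an underused server through a chain of players. We therefore ask: *what replaces the single pass when access is restricted?*

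We answer this question up to absolute constants. A small fixed accuracy takes order $\sqrt n$ passes in the worst case. The worst-case gap then decays like $K^{-4/3}$ until $K=n^2$, and like $K^{-2}$ afterwards. The upper bounds do not depend on the number of servers, their rates, the job lengths or the access sets.

### 1.1 Related Work

Best-response algorithms for fractional load balancing appear in [2]. The closest work to ours is [1], whose costs and potential we use. For unsplittable unit demands, Fotakis [3] proved convergence in $n$ steps on extension-parallel networks. Fanelli, Flammini and Moscardelli [4] showed that $O(\log\log n)$ rounds give a constant-factor approximation in linear congestion games. The short warm-up argument in Appendix A.2 follows their idea. Our main concern is the remaining distance to equilibrium.

Hajek [5] studied local adjustment of splittable loads under restricted access. He showed that balanced assignments minimize all symmetric separable convex costs at once; see also Fujishige [6]. The first assertion of Lemma 3 is a form of this fact. Water-filling without reassignment is analyzed through majorization in [7].

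The dynamics are an instance of cyclic block coordinate descent. General sublinear bounds for that method have the form $O(1/K)$, with a prefactor that is polynomial in $n$ for this game [8, 9]. For example, the analysis in [9, Section 3] gives a relative gap of order $n^2/K$. Linear rates are also known, but they depend on the conditioning of the instance [10, 11]. We know of no earlier bound that guarantees a small relative gap in $o(n)$ passes for all these games. Sun and Ye [12] separated cyclic from random orders for general quadratics, and our comparison with random play uses the argument of [13].

Three ideas in our proofs have precedents. Examining which thresholds are crossed during a time window is familiar from distributed averaging [14]. Balasundaram, Mahendran and Vaze [15] track both area and perimeter to obtain an $O(T^{1/3})$ bound for projections onto nested planar convex sets, and Lemma 5 applies a similar two-potential idea to Lorenz curves. Finally, Fritz and Rivera [16] analyze the countercurrent heat exchanger, in which pairwise averaging nearly swaps the contents of two groups of tanks. Our lower bounds use this mechanism under an additional constraint: a player can move only its own job, so its transfers must nearly cancel over many passes unless the job is long.

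### 1.2 Contributions

- **Finite termination.** Termination is guaranteed for all game data exactly when any two non-singleton access sets are equal or disjoint. One pass then suffices from every start, so the positivity assumption in [1] can be dropped (Theorem 2).
- **Upper bounds.** We bound the level-weighted work moved by any sequence of best responses (Theorem 6). We then bound the gap after $K$ passes in arbitrary orders (Theorem 7).
- **Matching lower bounds.** The rate is tight for all $n\ge2$ and $K\ge1$, with at most two servers per player (Theorem 12). For $K\le\sqrt n$ and $K\ge n^2$, the examples use a fixed order. In between, they alternate an order with its reverse.

### 1.3 Organization and Notations

Section 2 defines the game and the dynamics. Sections 3 and 4 prove the upper and lower bounds. Section 5 evaluates the examples, and Section 6 concludes. The Appendix contains the remaining proofs. Table 1 lists the main symbols.

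| Notation | Meaning |
|---|---|
| $n,\ m$ | numbers of players and servers |
| $\lambda_i,\ S_i$ | job length and access set of player $i$ |
| $\mu_j,\ s_j$ | rate and initial load of server $j$ |
| $\mu(J)$ | $\sum_{j\in J}\mu_j$ |
| $L_j,\ L_j^*$ | level of server $j$ and its equilibrium value |
| $\Phi_k,\ E_k$ | potential and potential gap after $k$ passes |

*Table 1. Notation.*

## 2 Problem Formulation

### 2.1 Load Balancing Game with Restricted Access

Server $j\in[m]$ has rate $\mu_j>0$ and initial load $s_j\ge0$. Player $i\in[n]$ has a job of length $\lambda_i>0$ and a nonempty access set $S_i\subseteq[m]$. Its action $a_i$ is a probability vector supported on $S_i$. Writing $x_{ij}=\lambda_ia_{ij}$, its cost is

$$D_i(a)=\sum_{j}\frac{x_{ij}}{\mu_j}\Big(\frac{x_{ij}}2+s_j+\sum_{k\ne i}x_{kj}\Big).$$

The static game of [1] is the case $S_i=[m]$. Define the *level* of a server and the *potential* by

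$$L_j(a)=\frac{s_j+\sum_ix_{ij}}{\mu_j},\qquad \Phi(a)=\frac12\|L(a)\|^2,$$

where $\langle u,u'\rangle=\sum_j\mu_ju_ju'_j$ and $\|u\|^2=\langle u,u\rangle$.

As in [1], $\Phi-D_i$ does not depend on $a_i$. The function $\Phi$ is convex and differentiable on a product of simplices, so the pure NE are exactly its minimizers. Let $\Phi^*$ be the minimum, and let $L^*$ be the levels at a minimizer. First-order optimality gives

$$E(a):=\Phi(a)-\Phi^*\ \ge\ \tfrac12\|L(a)-L^*\|^2. \tag{1}$$

Thus $L^*$ is unique, and the *gap* $E(a)$ controls the distance to it. The gap also bounds what any single player can gain by deviating.

### 2.2 Passes of Best Responses

In a *pass*, the players best respond one at a time, each exactly once. The order is arbitrary and may differ between passes. We write $\Phi_k$ and $E_k$ for the potential and the gap after $k$ passes. Both are nonincreasing in $k$. We study

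$$\mathcal E(n,K)=\sup\frac{E_K}{\Phi_0},$$

where the supremum is over all games with $n$ players, all starting profiles and all orders.

**Example 1.** Take three unit-rate servers with $s=(1,0,0)$, and two unit jobs with $S_1=\{1,2\}$ and $S_2=\{2,3\}$. Start with job $i$ on server $i$, and let player 1 move first in each pass. The levels after zero, one and two passes are

$$(2,1,0),\qquad(\tfrac32,\tfrac34,\tfrac34),\qquad(\tfrac98,\tfrac{15}{16},\tfrac{15}{16}).$$

Each further pass divides the deviation from $(1,1,1)$ by four, so the equilibrium is never reached.

## 3 Theoretical Results: Upper Bounds

We begin with a single best response. For $\theta\ge0$, let

$$H_a(\theta)=\sum_j\mu_j\big(L_j(a)-\theta\big)^+$$

be the work above level $\theta$. Note that $\int_0^\infty H_a=\Phi(a)$.

**Lemma 1.** *The best response of player $i$ is the unique action under which it uses only servers of minimum level in $S_i$. Suppose this response changes $a,L$ to $a',L'$. Call $C=\min_{j\in S_i}L'_j>0$ its water level, and call $v=\sum_j\mu_j(L'_j-L_j)^+$ the work moved. Then:*

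*(a) Servers that gain work end at level $C$, and servers that lose work end at level at least $C$.*

*(b) If $I_j$ is the interval between $L_j$ and $L'_j$, then*

$$d:=\Phi(a)-\Phi(a')=\sum_j\mu_j\int_{I_j}|\theta-C|\,d\theta .$$

*(c) $H_{a'}\le H_a$ pointwise, and $H_{a'}(C)=H_a(C)-v$.*

**Proof.** The potential is strictly convex in $a_i$, and $\partial\Phi/\partial x_{ij}=L_j$. The optimality conditions give the characterization and (a). In particular, each $L'_j$ lies between $L_j$ and $C$.

Total work is conserved, so $d=\frac12\sum_j\mu_j[(L_j-C)^2-(L'_j-C)^2]$. This is (b).

For $\theta\ge C$, no term $(L_j-\theta)^+$ increases. For $\theta<C$, no term $(\theta-L_j)^+$ increases, while $H_a(\theta)-\sum_j\mu_j(\theta-L_j)^+$ is conserved. Hence $H_{a'}\le H_a$. The identity at $C$ follows from (a). ∎

The next theorem shows that Example 1 is essentially the only obstruction to one-pass convergence.

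**Theorem 2.** *For access sets $S_1,\dots,S_n$, the following are equivalent.*

1. *Any two access sets with at least two elements each are equal or disjoint.*
2. *For all rates, job lengths, initial loads and starting profiles, every pass ends at a NE.*
3. *For all such data, some finite sequence of best responses ends at a NE.*

**Proof.** See Appendix A.1. ∎

For general access sets, we split the gap according to level. Fix a NE $a^*$ and put $e_a=H_a-H_{a^*}$.

**Lemma 3.** *For every profile $a$, we have $e_a\ge0$, $\int_0^\infty e_a=E(a)$, and*

$$\theta\,e_a(\theta)\le2\sqrt{E(a)\Phi(a)}\qquad\text{for all }\theta>0. \tag{2}$$

**Proof.** Let $J$ be a set of servers, and let $I$ be a set of players with $S_i\subseteq J$ for all $i\in I$. Every profile $a$ satisfies

$$H_a(\theta)\ \ge\ \sum_{j\in J}(s_j-\theta\mu_j)+\sum_{i\in I}\lambda_i. \tag{3}$$

Take $J=\{j:L_j^*>\theta\}$, and let $I$ consist of the players that use $J$ in $a^*$. By Lemma 1, their access sets lie in $J$. For this choice, (3) is an equality at $a^*$, so $e_a\ge0$. The integral formula follows from $\int H_a=\Phi(a)$.

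The servers above level $\theta$ have total rate at most $\beta=2\Phi(a)/\theta^2$. Since $H_{a^*}$ is nonincreasing, $e_a(\theta+y)\ge e_a(\theta)-\beta y$ for $y\ge0$. Integrating over $0\le y\le e_a(\theta)/\beta$ gives $E(a)\ge e_a(\theta)^2/(2\beta)$, which is (2). ∎

Now consider one pass. Let $\underline L_j$ and $\overline L_j$ be the lowest and highest levels of server $j$ during the pass, including its start and end. Define

$$w(\theta)=\mu\big(\{j:\underline L_j\le\theta<\overline L_j\}\big).$$

The next lemma says that avoidable work can remain above a level only if enough servers crossed that level.

**Lemma 4.** *If the pass ends at $a$, then $e_a(\theta)\le\theta\,w(\theta)$ for all $\theta>0$.*

**Proof.** Let $C_i$ be the water level of player $i$ in this pass. Put

$$I=\{i:C_i>\theta\},\qquad J=\{j:\overline L_j>\theta\},\qquad W=\{j\in J:\underline L_j\le\theta\}.$$

Then $S_i\subseteq J$ for $i\in I$, and $\mu(W)=w(\theta)$. Let $y_j$ be the work that the players in $I$ place on $j$ in $a$.

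A server $j\in J\setminus W$ stays above $\theta$ throughout the pass. No player outside $I$ uses it in $a$, and so

$$\mu_j(L_j(a)-\theta)^+=s_j-\theta\mu_j+y_j.$$

For $j\in W$, we claim that $s_j+\sum_{i\notin I}x_{ij}\le\theta\mu_j$ in $a$. If no player outside $I$ uses $j$, this follows from $s_j\le\mu_j\underline L_j$. Otherwise, consider the last such player to move. Immediately after its move, all the work in this sum is on $j$, and the level of $j$ is at most $\theta$. This proves the claim. Therefore

$$\mu_j(L_j(a)-\theta)^+\le y_j\le(s_j-\theta\mu_j+y_j)+\theta\mu_j.$$

Servers outside $J$ contribute nothing to $H_a(\theta)$. Summing over $J$ and applying (3) to $a^*$ gives $H_a(\theta)\le H_{a^*}(\theta)+\theta w(\theta)$. ∎

A large gap therefore forces much movement. To limit the total movement, we introduce a second potential. For $u\in\mathbb R^m_{\ge0}$ and $p>0$, define

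$$F_u(p)=\max\Big\{\sum_jy_ju_j:\ 0\le y_j\le\mu_j,\ \sum_jy_j\le p\Big\},\qquad G(u)=\int_0^\infty\Big(\frac{F_u(p)}p\Big)^2dp.$$

Thus $F_L$ is a Lorenz curve: it gives the work held by the most loaded $p$ units of service rate. Equivalently, $F_u(p)$ is the integral over $[0,p]$ of the $\mu$-weighted decreasing rearrangement of $u$, extended by zero. Linear programming duality gives

$$F_{L(a)}(p)=\min_{\theta\ge0}\{p\theta+H_a(\theta)\}. \tag{4}$$

By (4) and Lemma 1(c), best responses never increase $F$ or $G$. By (4) and Lemma 3, $G(L(a))\ge G(L^*)$ for every $a$.

Hardy's inequality [17, Theorem 327] states that $\int_0^\infty(p^{-1}\int_0^pf)^2dp\le4\int_0^\infty f^2$ for $f\ge0$. Hence $G(u)\le4\|u\|^2$. Since $|F_L-F_{L^*}|\le F_{|L-L^*|}$, we obtain $\sqrt{G(L)}-\sqrt{G(L^*)}\le2\|L-L^*\|$. Together with (1), this yields

$$G(L(a))-G(L^*)\le4\|L(a)-L^*\|\big(\|L(a)\|+\|L^*\|\big)\le16\sqrt{E(a)\Phi(a)}. \tag{5}$$

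The two potentials complement each other. Moving work onto servers of small total rate decreases $\Phi$ substantially, while moving it onto servers of large total rate decreases $G$.

**Lemma 5.** *In the notation of Lemma 1, let $g=G(L)-G(L')$. Then*

$$(Cv)^3\le4\,\Phi(a)\,d\,g .$$

**Proof.** Assume $v>0$. Let $R$ be the set of servers that gain work, and put $r=\mu(R)$. We have $\sum_{j\in R}\mu_j(C-L_j)=v$. Lemma 1(b) and the Cauchy–Schwarz inequality give

$$d\ge\frac12\sum_{j\in R}\mu_j(C-L_j)^2\ge\frac{v^2}{2r}. \tag{6}$$

Let $P=\{j:L_j>C\}$ and $p_0=\mu(P)$. Consider $p=p_0+\gamma r$ with $0<\gamma\le1$. Choosing $y_j=\mu_j$ on $P$, $y_j=\gamma\mu_j$ on $R$ and $y_j=0$ elsewhere shows that

$$F_L(p)\ge H_a(C)+Cp-\gamma v.$$

On the other hand, (4) and Lemma 1(c) give $F_{L'}(p)\le H_a(C)+Cp-v$. Thus $F_L(p)-F_{L'}(p)\ge(1-\gamma)v$.

After the response, every server in $P\cup R$ has level at least $C$. It follows that $F_{L'}(p)\ge Cp$ for these $p$, and that $(p_0+r)C^2\le2\Phi(a)$. Since $F_L\ge F_{L'}$ everywhere,

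$$g\ \ge\int_{p_0}^{p_0+r}\frac{2C}{p}\big(F_L(p)-F_{L'}(p)\big)\,dp\ \ge\ \frac{Crv}{p_0+r}\ \ge\ \frac{C^3rv}{2\Phi(a)}. \tag{7}$$

Multiplying (6) and (7) eliminates $r$ and proves the lemma. ∎

**Theorem 6.** *Consider any $T$ successive best responses starting from $a$, with water levels $C_t$ and moved work $v_t$. Then*

$$\sum_{t=1}^TC_tv_t\le4\,T^{1/3}\sqrt{E(a)\Phi(a)} .$$

**Proof.** Let $d_t$ and $g_t$ be the decreases of $\Phi$ and $G$ at step $t$. We have $\sum_td_t\le E(a)$, and (5) bounds $\sum_tg_t$. By Lemma 5 and Hölder's inequality,

$$\sum_tC_tv_t\le\Big(4\Phi(a)\,T\sum_td_t\sum_tg_t\Big)^{1/3}\le\Big(64\,T\big(E(a)\Phi(a)\big)^{3/2}\Big)^{1/3}.\qquad∎$$

We can now prove the main result of this section.

**Theorem 7.** *For every game with $n$ players, every starting profile and any $K\ge1$ passes,*

$$\frac{E_K}{\Phi_0}\le\min\Big\{1,\ 625\,\frac{n^{2/3}}{K^{4/3}},\ 2500\,\frac{n^2}{K^2}\Big\}.$$

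**Proof.** Write $\epsilon_k=E_k/\Phi_0\le1$. We may assume $\epsilon_K>0$.

*The second bound.* Integrating Lemma 4 for pass $k$ gives

$$E_k\le\tfrac12\sum_j\mu_j\big(\overline L_j^2-\underline L_j^2\big).$$

The right side is at most the total variation of the terms $\frac12\mu_jL_j^2$ during the pass. In one response, the terms that increase do so by at most $Cv$ in total. The total decrease exceeds the total increase by $d$. Hence $E_k\le\sum_t(2C_tv_t+d_t)$, where the sum is over pass $k$.

Summing over passes $k+1,\dots,k+b$, and using that the gap is nonincreasing, we get

$$bE_{k+b}\le2\sum_tC_tv_t+E_k, \tag{8}$$

where the sum now has $nb$ terms. Theorem 6 and $\epsilon_k\le\sqrt{\epsilon_k}$ give

$$\epsilon_{k+b}\le9\,n^{1/3}b^{-2/3}\sqrt{\epsilon_k}.$$

We use induction on $K$, the case $K=1$ being trivial. For $K\ge2$, take $k=\lfloor K/2\rfloor$ and $b=\lceil K/2\rceil$, so that $kb\ge2K^2/9$. Since $9(9/2)^{2/3}<25$,

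$$\epsilon_K\le9\cdot25\,n^{2/3}(kb)^{-2/3}\le625\,n^{2/3}K^{-4/3}.$$

*The third bound.* Let $\delta(\theta)$ be the distance from $\theta$ to the set of water levels of pass $k$. The intervals traversed by server $j$ cover $(\underline L_j,\overline L_j)$. Lemmas 1(b) and 4 therefore give

$$E_{k-1}-E_k\ge\int_0^\infty\delta(\theta)w(\theta)\,d\theta\ge\int_0^\infty\frac{\delta(\theta)}\theta\,e_a(\theta)\,d\theta, \tag{9}$$

where $a$ is the profile after pass $k$.

Put $\eta=\sqrt{\epsilon_k}/(12n)\le1/12$. The set on which $\delta(\theta)<\eta\theta$ is a union of at most $n$ intervals $\big(C/(1+\eta),\,C/(1-\eta)\big)$. On each of them, $\int d\theta/\theta\le3\eta$. By (2), the integral of $e_a$ over their union is at most $6n\eta\sqrt{E_k\Phi_0}=E_k/2$.

The right side of (9) is thus at least $\eta E_k/2$. Equivalently, $\epsilon_{k-1}\ge(1+y)\epsilon_k$ with $y=\sqrt{\epsilon_k}/(24n)\le1/24$. In this range, $(1+y)^{-1/2}\le1-y/2+3y^2/8\le1-0.48y$. Therefore

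$$\epsilon_k^{-1/2}-\epsilon_{k-1}^{-1/2}\ge\frac1{50n}.$$

Summing over $k=1,\dots,K$ completes the proof. ∎

**Remark 8.** There is also a bound that does not involve $n$. Let $\kappa=\mu([m])/\min_j\mu_j$, which equals $m$ for identical servers. By (7), $Cv\le\kappa g$. Then (5) and (8) give $\epsilon_{k+b}\le33\kappa\sqrt{\epsilon_k}/b$, and the same induction yields $\epsilon_K\le(150\kappa/K)^2$.

## 4 Theoretical Results: Lower Bounds

We now consider games in which each player has two servers, one of which is designated as its first. An *averaging step* of a player replaces the two corresponding entries of a vector $u\in\mathbb R^m$ by their $\mu$-weighted mean. Its *transfer* is the signed change of $\mu_ju_j$ at the first server. Averaging steps ignore job lengths, so we need a condition under which the players can carry them out.

**Lemma 9.** *Suppose that splitting every job evenly gives all servers the same level $B$. Let $u^t$ be obtained from $u^0$ by the first $t$ averaging steps of an infinite sequence of passes, and suppose $u^t\to0$. Assume that, for each player $i$, the series of its transfers converges and all its tails, including the full sum, are at most $\lambda_i/2$ in absolute value.*

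*Then there is a starting profile from which best responses in the same order produce levels $B+u^t_j$ and gaps $\frac12\|u^t\|^2$. If $\max_j|u_j^0|\le B$, then $\Phi_0\le2\Phi^*$.*

**Proof.** At time $t$, let player $i$ place on its first server the amount $\lambda_i/2$ minus the sum of its future transfers. The rest of its job goes on its second server. This is feasible by assumption. Since $u^t\to0$, the resulting levels are $B+u^t_j$.

Each step changes one player's action and equalizes its two servers, so it is a best response. The even split is a NE, and $\sum_j\mu_ju_j^t=0$ by conservation of work. The formula for the gap and the last assertion follow. ∎

Our first two constructions use a traveling wave. Fix $N\ge3$ and put

$$\omega=\frac{2\pi}N,\qquad\rho=\cos\frac\pi N,\qquad\alpha=\frac1{2\sin(\pi/N)}.$$

We have $2/N\le\sin(\pi/N)\le\pi/N$. Also, $\cos x\ge e^{-x^2}$ on $[0,\pi/3]$, because $\tan x\le2x$ there. Hence

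$$\frac N{2\pi}\le\alpha\le\frac N4,\qquad e^{-2\pi^2/N^2}\le\rho^2\le e^{-4/N^2}. \tag{10}$$

Take unit-rate servers $U_z,V_z$ for $z\in\mathbb Z_N$, with zero initial loads. *Layer $h$* consists of $N$ players with the disjoint access sets $\{U_z,V_{z+h}\}$, where $U_z$ is the first server. For $h\in\mathbb Z$, define the wave $\psi^h$ by

$$\psi^h(U_z)=\cos\omega(z+h/2),\qquad\psi^h(V_z)=\cos\omega(z-h/2).$$

Since $N\ge3$, we have $\|\psi^h\|^2=N$.

**Lemma 10.** *The averaging steps of layer $h$ leave $\psi^h$ unchanged. For $\sigma=\pm1$, they map $\alpha\psi^{h-\sigma}$ to $\rho\alpha\psi^h$, and the transfer to $U_z$ is $-\frac\sigma2\sin\omega(z+h/2)$.*

**Proof.** Let $\varphi=\omega(z+h/2)$. The entries of $\psi^h$ at $U_z$ and $V_{z+h}$ both equal $\cos\varphi$. Those of $\psi^{h-\sigma}$ are $\cos(\varphi-\sigma\pi/N)$ and $\cos(\varphi+\sigma\pi/N)$. Their mean is $\rho\cos\varphi$, and the mean minus the first entry is $-\sigma\sin(\pi/N)\sin\varphi$. ∎

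**Theorem 11.** *For every $N\ge3$, there is a game with $n=N^2$ unit jobs, $2N$ unit-rate servers, zero initial loads and two servers per player, together with a starting profile and a fixed order, such that $\Phi_0\le2\Phi^*$ and, for all $K\ge0$,*

$$\frac{E_K}{\Phi^*}=\frac{\cos^{2NK}(\pi/N)}{2N^2\sin^2(\pi/N)}\ \ge\ \frac1{2\pi^2}\,e^{-2\pi^2K/\sqrt n}.$$

**Proof.** Use layers $1,\dots,N$, in this order in every pass. The even split has $B=N/2$. Start from $u^0=\alpha\psi^0$. Layers $h$ and $h+N$ have the same access sets, so Lemma 10 shows that the vector after $h$ layers is $\alpha\rho^h\psi^h$.

In the $h$th layer, the transfer to $U_z$ is $-\frac12\rho^{h-1}\sin\omega(z+h/2)$. Increasing $h$ by $N$ multiplies it by $-\rho^N$. Each player's transfers therefore alternate in sign and shrink, so all tails are at most $1/2$ in absolute value.

Lemma 9 gives $E_K=\frac12N\alpha^2\rho^{2NK}$, while $\Phi^*=NB^2$. The claims follow from (10). ∎

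The next theorem shows that all three ranges in Theorem 7 are tight.

**Theorem 12.** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $K\ge1$,*

$$c\,\min\Big\{1,\frac{n^{2/3}}{K^{4/3}},\frac{n^2}{K^2}\Big\}\ \le\ \mathcal E(n,K)\ \le\ 2500\,\min\Big\{1,\frac{n^{2/3}}{K^{4/3}},\frac{n^2}{K^2}\Big\}.$$

*The lower bound holds among instances with $|S_i|\le2$ for all $i$ and $\Phi_0\le2\Phi^*$.*

**Proof.** The upper bound is Theorem 7. For the lower bound, it suffices to use at most $n$ players, since we can add players with arbitrarily short jobs on private servers. Every example below has $\Phi_0\le2\Phi^*$, so it suffices to bound $E_K/\Phi^*$ from below.

**Case 1: $n\ge9$ and $K\le\sqrt n$.** Apply Theorem 11 with $N=\lfloor\sqrt n\rfloor\ge K$.

**Case 2: $n\ge9$ and $\sqrt n<K<n^2$.** Let $N\ge3$ and $1\le q\le N$ be integers, to be chosen below. Use layers $0,\dots,q$. Jobs in layers $0$ and $q$ have length $N^2/q$, and all other jobs have length 1. The even split has level

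$$B=\frac{q-1}2+\frac{N^2}q\ \in\ \Big[N,\frac{3N^2}{2q}\Big].$$

Start from $u^0=\alpha\psi^0$. Play the layers in increasing order in odd passes, and reverse the order in even passes. By Lemma 10, the first layer of each pass does nothing. Each of the other $q$ layers moves the wave one step and multiplies it by $\rho$.

We check the tail condition of Lemma 9. A player in a layer $0<h<q$ has $\sigma=+1$ and $\sigma=-1$ in alternate passes. Its transfers alternate in sign and shrink, so their tails are at most $1/2$ in absolute value. A player in layer $0$ or $q$ can make a nonzero transfer only in every second pass. By (10) and $(1-e^{-x})^{-1}\le1+1/x$, its tails are bounded by

$$\frac1{2(1-\rho^{2q})}\le\frac12\Big(1+\frac{N^2}{4q}\Big)\le\frac{N^2}{2q}.$$

Lemma 9 and (10) now give

$$\frac{E_K}{\Phi^*}=\frac{\alpha^2\rho^{2qK}}{2B^2}\ \ge\ \frac{q^2}{18\pi^2N^2}\,e^{-2\pi^2qK/N^2}. \tag{11}$$

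Let $y=n^{2/3}K^{-1/3}\in(1,\sqrt n)$, and choose $q=\lceil y/4\rceil$ and $N=\lfloor n/(2q)\rfloor$. Either $q=1$ or $q\le y/2$. Hence $y/4\le q\le y$ and $q\le\sqrt n/2$. It follows that $N\ge\max\{3,q\}$ and $N\ge n/(4q)$, and that there are $N(q+1)\le n$ players. Finally,

$$\frac{qK}{N^2}\le\frac{16y^3K}{n^2}=16,\qquad\frac{q^2}{N^2}\ge\frac{y^4}{64n^2}=\frac{n^{2/3}}{64K^{4/3}}.$$

Substituting into (11) proves this case.

**Case 3: $n\ge2$ and $K\ge n^2$.** Take servers $0,\dots,n$. Player $i$ has access set $\{i-1,i\}$ and job length $B=10K$. The inner servers have rate 1 and no initial load. The two end servers have rate $\nu=4K/(n-1)\ge n$ and initial load $(\nu-\frac12)B$. The even split gives every server level $B$. In each pass, the odd players move first and the even players second.

Write $\Delta_i=u_i-u_{i-1}$. Put $b_1=b_n=1$ and $b_i=2$ for $1<i<n$. Choose $u^0$ with weighted mean zero so that $\Delta_i=b_i$ for odd $i$ and $\Delta_i=0$ for even $i$. Then $u_n^0-u_0^0=n-1$, and $|u_j^0|\le n-1$ for all $j$.

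We claim that, before each half-pass, $0\le\Delta_i\le b_i$ for the players about to move and $\Delta_i=0$ for the others. Indeed, under this condition, an averaging step sets its own difference to zero and changes a unit-rate server by at most 1. It therefore adds an amount in $[0,1]$ to each neighboring difference. Since $\Delta_i$ has $b_i$ neighbors, the claim is preserved.

It also follows that each end server changes by at most $1/\nu$ per pass. After $K$ passes,

$$u_n-u_0\ge n-1-\frac{2K}\nu=\frac{n-1}2 .$$

The averaging steps are orthogonal projections whose common fixed vectors are the constants. A pass thus strictly shortens every nonzero mean-zero vector, and compactness gives $u^t\to0$. All transfers of player $i$ have the same direction, and their total size is

$$\Big|\sum_{j<i}\mu_ju_j^0\Big|\le(\nu+n-1)(n-1)\le5K=\frac B2 .$$

Lemma 9 applies. We obtain $E_K\ge\frac\nu2(u_0^2+u_n^2)\ge\nu(n-1)^2/16$ and $\Phi^*\le\frac32\nu B^2$. Hence $E_K/\Phi^*\ge(n-1)^2/(2400K^2)$.

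**Case 4: $n<9$.** Apply Case 3 with two players and $4K$ passes. Since $E_K\ge E_{4K}$, this gives a lower bound of order $K^{-2}$, which suffices for bounded $n$. ∎

The results can also be stated relative to the equilibrium potential.

**Corollary 13.** *For $0<\varepsilon\le1$, in any orders,*

$$O\Big(\log\log\frac{4\Phi_0}{\Phi^*}+\min\Big\{\frac{\sqrt n}{\varepsilon^{3/4}},\frac n{\sqrt\varepsilon}\Big\}\Big)$$

*passes suffice to reach $\Phi\le(1+\varepsilon)\Phi^*$. For $n\ge2$ and $\varepsilon$ below an absolute constant, the second term is necessary in the worst case up to a constant factor, even when $\Phi_0\le2\Phi^*$.*

**Proof.** See Appendix A.2. ∎

**Remark 14.** The exponent in Theorem 6 is sharp. Run the example of Theorem 11 for $N$ passes, so that $T=N^3$. By (8) and (10), $2\sum_tC_tv_t\ge(Ne^{-2\pi^2}-1)E_0$. In this example, $E_0$ is within a constant factor of $\Phi_0$.

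**Remark 15.** The dependence on $n$ comes from the order of play. If $nK$ movers are drawn independently and uniformly, the expected gap is at most $8\Phi_0/K$ in every game. Appendix A.3 gives the standard argument.

## 5 Numerical Illustration

The wave examples have closed-form trajectories. Table 2 evaluates the equalities in Theorem 11 and (11); no simulation is involved. With a fixed order, multiplying $n$ by 100 multiplies the number of passes by about 10. With the reversing order, a smaller $q$ gives a smaller gap that persists longer, which is the trade-off behind the exponent $4/3$. With complete access, every instance in the table would finish in one pass.

| Order | $N$ | $q$ | Players | $E_0/\Phi^*$ | Passes to divide the gap by 100 |
|---|---|---|---|---|---|
| Fixed | 10 | – | $10^2$ | 0.052 | 5 |
| Fixed | 100 | – | $10^4$ | 0.051 | 47 |
| Fixed | 1000 | – | $10^6$ | 0.051 | 467 |
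| Reversing | 100 | 100 | 10100 | $5.7\cdot10^{-3}$ | 47 |
| Reversing | 100 | 10 | 1100 | $1.3\cdot10^{-4}$ | 467 |
| Reversing | 100 | 1 | 200 | $1.3\cdot10^{-6}$ | 4666 |

*Table 2. Convergence of the wave examples.*

## 6 Conclusions

One-pass convergence in the load balancing game is guaranteed exactly when the non-singleton access sets are pairwise equal or disjoint. For general access sets and arbitrary orders, the worst-case relative gap after $K$ passes is $\Theta(\min\{1,n^{2/3}K^{-4/3},n^2K^{-2}\})$. We have not optimized the constants.

Two questions remain. For $\sqrt n<K<n^2$, our matching example reverses the order after each pass, and we do not know whether a single fixed order can be equally slow. We also do not know whether a fresh random permutation in each pass gives a rate independent of $n$, as independent sampling does.

## A Omitted Proofs

### A.1 Proof of Theorem 2

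*(1) implies (2).* Players with one accessible server act as initial loads. The other players split into independent games with complete access, so it suffices to consider one such game.

We show that the set of servers of minimum level never shrinks. If a best response changes the profile, some server gains work and ends at the water level $C$. Thus $C$ exceeds the old minimum. Every server that had minimum level must then gain work, and so ends at $C$, which is the new minimum.

After its own response, a player uses only servers of minimum level. This remains true for the rest of the pass. By Lemma 1, the final profile is a NE.

*(2) implies (3)* trivially.

*(3) implies (1).* Suppose (1) fails. After relabeling, $\{1,2\}\subseteq S_1$, $\{2,3\}\subseteq S_2$ and $3\notin S_1$. Take unit rates and unit jobs. Start player 1 on server 1 and player 2 on server 2. Every other player that can access one of servers $1,2,3$ starts on the highest-numbered one it can access. The remaining players start anywhere.

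Let $B=n+1$. Choose the initial loads so that $(L_1,L_2,L_3)=(B+1,B,B-1)$ and $s_j>B+1$ for $j>3$. We claim that every sequence of best responses preserves

$$B+1\ge L_1\ge L_2\ge L_3\ge B-1,\qquad L_1+L_2+L_3=3B,\qquad L_1>L_3.$$

We also claim that player 1 holds $L_1-B$ on server 1 and the rest on server 2, that player 2 holds $B-L_3$ on server 2 and the rest on server 3, and that all other work on these three servers stays in place.

Under these conditions, every other player on servers $1,2,3$ is already best responding. Player 1 can equalize servers 1 and 2, because $(L_1+L_2)/2\in[B,B+1]$. Player 2 can equalize servers 2 and 3, because $(L_2+L_3)/2\in[B-1,B]$. By Lemma 1, these are their best responses, and both preserve the conditions.

Since $L_1>L_3$ at all times, one of the two players always has a best response that changes the profile. Hence no NE is reached. ∎

### A.2 Proof of Corollary 13

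Consider pass $k$, with starting levels $L$ and final levels $L'$. Number the players in their order of play. Build the final profile from the initial loads by adding their jobs in this order. When job $i$ is added, every server it uses ends at level at most $C_i$. Hence

$$\Phi_k\le\sum_j\frac{s_j^2}{2\mu_j}+\sum_i\lambda_iC_i .$$

We have $s_j/\mu_j\le\overline L_j$ for all $j$, and $C_i\le\overline L_j$ for all $j\in S_i$. Writing $\lambda_i=\sum_jx^*_{ij}$, where $x^*_{ij}=\lambda_ia^*_{ij}$, we conclude that $\Phi_k\le\langle L^*,\overline L\rangle$.

During the pass, every player uses either its old action or its new one. Thus $\overline L\le L+L'$, and

$$\Phi_k\le\|L^*\|\big(\|L\|+\|L'\|\big)\le4\sqrt{\Phi^*\Phi_{k-1}} .$$

Each pass therefore replaces $\Phi/(16\Phi^*)$ by at most its square root. After $\lceil\log_2\log_2(4\Phi_0/\Phi^*)\rceil$ passes, we have $\Phi\le32\Phi^*$. Applying Theorem 7 from that profile proves the upper bound. The lower bound follows from Theorem 12 for $\varepsilon<c$. ∎

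### A.3 Proof of the Bound in Remark 15

Let $a$ be the current profile, and let $\gamma\in[0,1]$. The best response of player $i$ is at least as good as the action $(1-\gamma)a_i+\gamma a_i^*$. For a uniformly chosen mover, the next profile $a'$ therefore satisfies

$$\mathbb E\,E(a')\le E(a)+\frac1n\Big(\gamma\langle L,L^*-L\rangle+\frac{\gamma^2}2\sum_{i,j}\frac{(x_{ij}-x^*_{ij})^2}{\mu_j}\Big).$$

By convexity, the inner product is at most $-E(a)$. Since all loads are nonnegative, the double sum is at most $\|L\|^2+\|L^*\|^2\le4\Phi_0$. Taking $\gamma=E(a)/(4\Phi_0)$ gives an expected decrease of at least $E(a)^2/(8n\Phi_0)$.

By Jensen's inequality, the expected gap $\bar E_t$ after $t$ responses satisfies $\bar E_{t+1}\le\bar E_t-\bar E_t^2/(8n\Phi_0)$. As long as it is positive, its reciprocal grows by at least $1/(8n\Phi_0)$ per step. Hence $\bar E_{nK}\le8\Phi_0/K$. ∎
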